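# Diversified Ranking with Relevance-Anchored Measures: The Black-Box Limit for Factor 2 Is Just Below 3/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tong, He, Wen, Konuru and Lin score a top-$k$ list by a monotone submodular goodness measure, and maximize it to within $1-1/e$. Their measure has a further property that this guarantee does not use: it always lies between the relevance of the list and twice that relevance. How much is this property worth?

We answer this question almost exactly. Consider all monotone submodular measures that lie within a factor $R\ge2$ of an additive relevance score and are accessed through a value oracle. We prove that the best ratio achievable with polynomially many calls is *strictly less* than $1-(1-1/R)^R$, the ratio known for coverage functions of integer frequency $R$. We also give an algorithm that comes within $1/(60R^3)+\varepsilon$ of that value, in expectation, using $O(R^2\varepsilon^{-2}n\log n)$ calls on $n$ nodes. For $R=2$, the optimal ratio lies between $0.7492$ and $0.7499$.

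**Keywords:** Diversity, ranking, submodular maximization, query lower bounds

## 1. INTRODUCTION

If a ranking measure may discount a list for redundancy by at most a factor of two, how well can it be optimized? The question comes from the goodness measure of Tong et al. [14]. Let $\mathbf B$ be the Google matrix of a graph and let $\mathbf r=\mathbf B\mathbf r$ be its personalized PageRank vector. The measure is

$$f(S)=2\sum_{i\in S}\mathbf r(i)-\sum_{i,j\in S}\mathbf B(i,j)\mathbf r(j).\tag{1}$$

This is the probability that a stationary random surfer is in $S$ in at least one of two consecutive steps. Hence $\mathbf r(S)\le f(S)\le2\mathbf r(S)$, where $\mathbf r(S)=\sum_{i\in S}\mathbf r(i)$. The $1-1/e$ guarantee of their greedy algorithm DRAGON uses only diminishing returns, so it survives any redesign of the measure that keeps that property. We ask for the best guarantee that survives every redesign that also keeps the tie to relevance.

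There are two challenges. The first is the *limit*. For coverage functions in which each item is covered by at most two nodes, linear programming gives $3/4$ [1], and it is natural to expect $3/4$ in general. We show that this is impossible. The second is the *algorithm*. A general measure has no such linear program, and its curvature can be 1, in which case curvature-based methods [4, 13] give only $1-1/e$.

Our contributions, for every real factor $R\ge 2$ and in the value-oracle model, are:

- *A hard measure*, showing that the optimal ratio is strictly below $1-(1-1/R)^R$ (Theorem 1).
- *An algorithm* that comes within $1/(60R^3)+\varepsilon$ of that value, with a near-linear number of calls for fixed $R$ and $\varepsilon$ (Theorem 2).

We do not determine the optimal ratio exactly. Also, the lower bound concerns the whole class of measures. Formula (1) itself admits better ratios by methods that use its pairwise form (Section 4.4).

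Section 2 defines the problems. Sections 3 and 4 present the hard measure and the algorithm. Section 5 evaluates the bounds, Section 6 reviews related work, and Section 7 concludes.

## 2. PROBLEM DEFINITIONS

**Table 1: Symbols**

| Symbol | Definition |
|---|---|
| $V,\ n,\ k$ | the node set, its size, and the budget |
| $\mathrm{OPT}$ | the largest value of $f$ on a set of at most $k$ nodes |
| $F(\mathbf x)$ | $\mathbb E f(X)$, where $X$ contains each $i$ independently with probability $x_i$ |
| $\rho(R)$ | $1-(1-1/R)^R$ |
| $T(p)$ | $-\ln(1-p)/p=\sum_{j\ge0}p^j/(j+1)$, with $T(1)=\infty$ |
| $Q(p)$ | $e^{-T(p)}=(1-p)^{1/p}$ |

A *measure* is a monotone submodular function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$. It is **$R$-anchored** if some vector $\mathbf r\ge0$ satisfies

$$\mathbf r(S)\le f(S)\le R\,\mathbf r(S)\qquad\text{for all }S\subseteq V.$$

Formula (1) is 2-anchored. For integer $R$, the probability that the surfer meets $S$ within $R$ consecutive steps is $R$-anchored. So is $\sum_j\mathbf r(j)\,g(\sum_{i\in S}\mathbf B(i,j))$, for any concave nondecreasing $g$ with $g(0)=0$, $g(1)=1$ and $g'(0)\le R$.

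An oracle call returns $f(S)$ for one set $S$ of any size. An algorithm has *ratio* $\alpha$ if it always returns at most $k$ nodes, with expected value at least $\alpha\,\mathrm{OPT}$. Let $\alpha^*(R)$ be the supremum of the ratios achievable on all $R$-anchored measures with polynomially many calls.

PROBLEM 1. **(Hard Measure.)** *Given:* $R\ge2$. *Find:* $R$-anchored measures that bound $\alpha^*(R)$ from above.

PROBLEM 2. **(Anchored Top-$k$ Ranking.)** *Given:* $R\ge 2$, a budget $k$, and an oracle for an $R$-anchored measure $f$. *Find:* at most $k$ nodes that approximately maximize $f$.

## 3. THE PROPOSED HARD MEASURE

### 3.1 Design Objectives

The usual hard instance [15] hides the optimal list as a fraction $p$ of a class of indistinguishable nodes. It gets harder as $p$ decreases, but it is only $(1/p)$-anchored. To take $p<1/R$, we must give each node some private value, and this normally cancels the extra hardness.

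We therefore add a second, much sparser class. Its hidden nodes cover exactly the private value of the *non-optimal* nodes of the first class. Its other nodes cover private value indiscriminately. Two hidden parts that fit together in this way yield slightly more hardness than the private value costs.

### 3.2 The Proposed Measure

Fix $R\ge2$ and $0<p<1/R$. Let $q\le1/4$ be the reciprocal of a positive integer, and put

$$\lambda=\frac{1-Rp}{1-p},\qquad\kappa=\frac{1-Rp}{R-1},\qquad\gamma=\frac{1-p}{q}\ge2 .$$

The nodes form two classes $V_1$ and $V_2$. Hidden subsets $O_1\subset V_1$ and $O_2\subset V_2$ have densities $p$ and $q$. A set $S$ is described by the vector $u(S)=(x,y,x',y')$ of the fractions it contains of $O_1$, $V_1\setminus O_1$, $O_2$ and $V_2\setminus O_2$. The fractions it contains of the two classes are

$$z=px+(1-p)y,\qquad z'=qx'+(1-q)y'.$$

**Hard Measure (before smoothing):**

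$$\begin{aligned}\Phi(u)={}&1+\frac{\kappa z'}{q}-(1-\lambda)(1-x)(1-y)^{1/p-1}\\&-\lambda\Big[(1-p)(1-y)(1-x')(1-y')^{\gamma-1}+p(1-x)(1-y')^{\gamma}\Big].\end{aligned}\tag{2}$$

Its *blind version* ignores the hidden sets:

$$\bar\Phi(u)=\Phi(z,z,z',z')=1+\frac{\kappa z'}q-(1-\lambda)(1-z)^{1/p}-\lambda(1-z)(1-z')^\gamma .$$

Let $d(u)=\sqrt{(x-y)^2+(x'-y')^2}$. We call $\{d=0\}$ the *diagonal*.

### 3.3 Proofs and Analysis

THEOREM 1. **Limit of Black-Box Ranking.** *Let $R\ge2$ and $0<p<1/R$, with $\lambda\le1/3$. Put*

$$\beta(R,p)=1-\Big(1-\frac1R\Big)\Big[(1-\lambda)(1-p)^{1/p-1}+\lambda e^{p-1}\Big].$$

*For every fixed $\varepsilon>0$, a randomized algorithm with ratio $\beta(R,p)+\varepsilon$ on all $R$-anchored measures needs $e^{\Omega(n)}$ oracle calls for infinitely many $n$. This holds even if it is given $\mathbf r$. Consequently $\alpha^*(R)<\rho(R)$ for every $R\ge2$.*

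The proof uses three lemmas. They show that $\Phi$ is anchored, that blind lists are poor, and that the hidden sets can be concealed.

LEMMA 1. **Properties of $\Phi$.** *Let $\ell=z+\kappa z'/q$.*

*P1: $\Phi(0)=0$. On $[0,1)^4$, all first partial derivatives are nonnegative and all second partial derivatives are nonpositive.*

*P2: $\Phi=\bar\Phi$ and $\nabla\Phi=\nabla\bar\Phi$ on the diagonal.*

*P3: $\ell\le\Phi\le R\ell$.*

*P4: $\Phi(1,0,1,0)=1+\kappa$.*

*P1 and P3 also hold for $\bar\Phi$.*

PROOF. P4 and $\Phi(0)=0$ follow by substitution. All exponents in (2) are at least 1. Each subtracted term is therefore a product of nonnegative, nonincreasing, convex functions of distinct variables. This gives P1.

On the diagonal,

$$\partial_x\Phi=(1-\lambda)(1-z)^{1/p-1}+\lambda p(1-z')^\gamma=p\,\partial_z\bar\Phi,$$

$$\partial_{x'}\Phi=\kappa+\lambda(1-p)(1-z)(1-z')^{\gamma-1}=q\,\partial_{z'}\bar\Phi .$$

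The chain rule gives $\partial_x\Phi+\partial_y\Phi=\partial_z\bar\Phi$ there, and likewise for the second class. This proves P2.

Both $(1-x)(1-y)^{1/p-1}$ and the bracket in (2) are at most $p(1-x)+(1-p)(1-y)=1-z$. Hence $\Phi\ge\ell$. By P1, $\Phi$ is concave along nonnegative directions, so P2 at the origin gives

$$\Phi(u)\le\nabla\Phi(0)\cdot u=\Big(\frac{1-\lambda}p+\lambda\Big)z+\frac{\kappa+\lambda(1-p)}q\,z'=R\ell .$$

Finally, $\bar\Phi$ is $\Phi$ composed with a nonnegative linear map that preserves $\ell$. □

Write $t=z'/q$. As $q\to0$, the function $\bar\Phi$ converges, uniformly for bounded $t$, to

$$\varphi(z,t)=1+\kappa t-(1-\lambda)(1-z)^{1/p}-\lambda(1-z)e^{-(1-p)t}.$$

LEMMA 2. **Value of Blind Lists.** *If $\lambda\le1/3$, there is $\theta>0$ such that $\varphi(z,t)\le(1+\kappa)\beta(R,p)$ whenever $z\in[0,1]$, $t\ge0$ and $z+\theta t\le p+\theta$.*

PROOF. We show that $\varphi$ lies below its tangent plane at $(p,1)$. Put

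$$a=\frac{1-z}{1-p},\qquad w=e^{-(1-p)(t-1)}-1\in(-1,e-1),$$

and let $A=(1-\lambda)Q(p)$ and $B=\lambda(1-p)e^{p-1}$. The two subtracted terms of $\varphi$ sum to $Aa^{1/p}+Ba(1+w)$. The tangent plane of this sum at $(p,1)$ is

$$A\big(1+(a-1)/p\big)+B\big(a+\ln(1+w)\big).$$

Bernoulli's inequality, applied to $a^{1/p-1}$ and multiplied by $a$, gives

$$a^{1/p}\ge1+(a-1)/p+(1/p-1)(a-1)^2.$$

Also $w-\ln(1+w)=\int_0^w\frac{s\,ds}{1+s}\ge\frac{w^2}{2e}$. So the sum exceeds its tangent plane by at least

$$A\Big(\frac1p-1\Big)(a-1)^2+B\Big(\frac{w^2}{2e}+(a-1)w\Big)\ge\Big[A\Big(\frac1p-1\Big)-\frac{eB}2\Big](a-1)^2 .$$

Since $p\le1/2$, we have $Q(p)/p\ge1/2$ and $e^p\le2$. With $\lambda\le1/3$, this gives $A(1/p-1)\ge(1-p)/3\ge eB/2$, as required.

Both partial derivatives of $\varphi$ at $(p,1)$ are positive. Take $\theta=\partial_t\varphi/\partial_z\varphi$ at that point. Then $\varphi\le\varphi(p,1)=1+\kappa-A-B$ on the stated region. This equals $(1+\kappa)\beta(R,p)$, because $1+\kappa=(1-p)R/(R-1)$. □

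The next lemma adapts the smoothing argument of Vondrák [15]. In place of a symmetry group, it needs only P2.

LEMMA 3. **Smoothing.** *For each $\zeta\in(0,1)$ there are $d_0>0$ and a smooth function $\Phi_\zeta$ on $[0,1]^4$ with the following properties.*

- *It satisfies P1, and satisfies P3 for some nonnegative linear form in $(z,z')$.*
- *$\Phi_\zeta(1,0,1,0)\ge(1-\zeta)(1+\kappa)$.*
- *Where $d\le d_0$, it depends only on $(z,z')$ and is at most $\bar\Phi+\zeta$.*

PROOF. Let $G(u)=\Phi((1-\zeta)u)$ and $\bar G(u)=\bar\Phi((1-\zeta)u)$. Both are smooth on the closed cube. By P2, $G-\bar G=O(d^2)$ and $\nabla(G-\bar G)=O(d)$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $\eta\in(0,1)$, let $\chi=\chi_0(1+\eta\ln d)$. Then $\chi=0$ for $d\le d_0:=e^{-1/\eta}$, and $\chi=1$ for $d\ge1$. Its first derivatives are $O(\eta/d)$ and its second derivatives are $O(\eta/d^2)$. All implied constants are independent of $\eta$.

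By the product rule, each first or second derivative of $(1-\chi)\bar G+\chi G$ is within $O(\eta)$ of the same convex combination of the derivatives of $\bar G$ and $G$.

To absorb this error, let $j=(z+z')/4$ and $J=2j-j^2$. The first derivatives of $J$ are positive and its second derivatives are negative, all bounded away from zero. Hence, for a constant $C$ independent of $\eta$,

$$\Phi_\zeta=(1-\chi)\bar G+\chi G+C\eta J$$

satisfies P1. Since $j\le J\le2j\le Rj$, it satisfies P3 with the form $(1-\zeta)\ell+C\eta j$.

At $(1,0,1,0)$ we have $\chi=1$, and $G\ge(1-\zeta)(1+\kappa)$ by concavity along the ray. The last property follows from monotonicity once $C\eta\le\zeta$. □

PROOF of Theorem 1. By continuity we may assume that $p$ is rational. Take $n_1$ large with $pn_1$ an integer, and set

$$|V_1|=n_1,\qquad|V_2|=\lfloor\theta n_1\rfloor/q,\qquad k=pn_1+\lfloor\theta n_1\rfloor .$$

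Choose $O_1$ and $O_2$ uniformly at random, and let $f(S)=\Phi_\zeta(u(S))$. By Lemma 3, $f$ is an $R$-anchored measure, and its vector $\mathbf r$ does not depend on the hidden sets. The set $O_1\cup O_2$ has size $k$, so $\mathrm{OPT}\ge(1-\zeta)(1+\kappa)$.

Let $f_0(S)=\Phi_\zeta(z,z,z',z')$. This is also an $R$-anchored measure with the same $\mathbf r$. The constraint $|S|\le k$ reads $z+\theta't\le p+\theta'$, where $\theta'=\lfloor\theta n_1\rfloor/n_1\to\theta$. In particular, it keeps $t$ bounded. Fix $q$ small enough and then take $n_1$ large enough. By Lemmas 2 and 3 and continuity, every feasible $S$ has

$$f_0(S)\le(1+\kappa)\beta(R,p)+2\zeta .$$

Fix the algorithm's random choices and run it on $f_0$. Its queries and its output are independent of $O_1$ and $O_2$. By Hoeffding's inequality for sampling without replacement, each of these sets has $d>d_0$ with probability at most $e^{-cn}$, for a constant $c>0$.

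Suppose there are at most $e^{cn/2}$ queries. Then, with probability $1-o(1)$, $f$ and $f_0$ agree on all these sets, and the two runs coincide. On some instance the ratio is therefore at most $(\beta(R,p)+2\zeta)/(1-\zeta)+o(1)$. Taking $\zeta$ small proves the first claim.

For the second claim, let $H(p)$ be the bracket in the definition of $\beta$, and let $v(p)=(1-p)^{1/p-1}$. Then

$$v'=\frac{v\,(T-1)}p,\qquad e^{p-1}=v\,e^{\xi},\quad\text{where }\xi=(1-p)(T-1)>0 .$$

At $p=1/R$ we have $\lambda=0$, $\beta=\rho(R)$ and $d\lambda/dp=-1/(p(1-p))$. Therefore

$$H'(1/R)=\frac{v}{p(1-p)}\big(1+\xi-e^\xi\big)<0 .$$

So $\beta(R,p)<\rho(R)$ for $p$ slightly below $1/R$, where $\lambda\le1/3$ holds. □

## 4. THE PROPOSED ALGORITHM

### 4.1 Challenges

Greedy selection gains nothing from 2-anchoring, as its standard tight example shows. For $i,j\le k$, join $a_j$ to $b_i$ by an edge of weight $(1-1/k)^{j-1}/k^2$, and give each $b_i$ a loop of weight $(1-1/k)^k/k$. The weight of the edges that meet $S$ is a 2-anchored measure with optimum 1. Greedy selection may choose $a_1,\dots,a_k$ and obtain $1-(1-1/k)^k$.

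We work with a fractional list $\mathbf x$ and combine two gains. A node with large $x_i$ makes efficient use of the budget. Nodes with small $x_i$ add value even on top of the optimal list, because $f\ge\mathbf r$. The difficulty is to balance these gains for each node separately.

### 4.2 The Proposed ANCHOR Algorithm

Let $\sigma_i=f(\{i\})$. Every $R$-anchored measure satisfies $\sigma(S)/R\le f(S)\le\sigma(S)$. We may therefore use $r_i=\sigma_i/R$ as the relevance vector. Put $p_0=1/R$ and $v_0=(1-p_0)^{R-1}$, and define

$$m=v_0-\frac1e,\qquad\mu=v_0-T(p_0)Q(p_0),\qquad\delta(R)=\big(\sqrt\mu-\sqrt m\big)^2,$$

$$y(s,p)=\max\{0,\ 1-(1-p)e^{sp}\},\qquad b(p)=\min\Big\{m,\ \frac{e^p-1}e\Big\}.$$

Here $\mu\ge m>0$, since $Te^{-T}\le1/e<v_0$. The curve $y(\cdot,p)$ starts at $p$ and reaches zero at time $T(p)\ge1$.

**Algorithm 1: ANCHOR for Problem 2**

**Input:** an oracle for $f$, the factor $R$, the budget $k$, and $\varepsilon\in(0,1)$.
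**Output:** a set of at most $k$ nodes.

1. Compute all $\sigma_i$, and discard the nodes with $\sigma_i=0$.
2. Set $\eta=\varepsilon/(8R)$, $N=\lceil16R^2(1+\ln n)/\varepsilon^2\rceil$, and $x_i=1/n$ for all $i$.
3. Repeat steps 4–7 a total of $N$ times.
4. Store $\mathbf x$, and draw $s$ from the exponential distribution with mean 1.
5. Draw a set $X$ that contains each $i$ independently with probability $y(s,x_i)$.
6. Set $g_i=\mathbf 1[s<T(x_i)]\,\big(f(X\cup\{i\})-f(X)\big)+r_i\,b(x_i)/x_i$ and $\tilde x_i=x_ie^{\eta g_i/\sigma_i}$.
7. Set $x_i=\min\{1,\tilde x_ie^{-\nu/\sigma_i}\}$, with the least $\nu\ge0$ for which $\sum_ix_i\le k$.
8. Apply randomized pipage rounding to a uniformly random stored vector.

We count oracle calls, and treat real arithmetic and the one-dimensional search in step 7 as exact.

### 4.3 Proofs and Analysis

THEOREM 2. **Near-Optimality of ANCHOR.** *For every $R\ge2$, Algorithm 1 has ratio $\rho(R)-\delta(R)-\varepsilon$ on $R$-anchored measures and makes $O(R^2\varepsilon^{-2}n\log n)$ oracle calls. Moreover, $\delta(R)<1/(60R^3)$.*

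We use two published facts.

- **Sampling** [2, Lemma 2.2]. Let $h$ be nonnegative and submodular, and let a random set $X$ contain each node with probability at most $\omega$. Then $\mathbb E\,h(X)\ge(1-\omega)h(\emptyset)$.
- **Rounding** [3]. Let $\mathcal P=\{\mathbf x\in[0,1]^V:\sum_ix_i\le k\}$. Randomized pipage rounding turns $\mathbf x\in\mathcal P$ into a set $S$ with $|S|\le k$ and $\mathbb Ef(S)\ge F(\mathbf x)$, without evaluating $f$.

The guarantee for a node with $x_i=p$ will be

$$\Psi(p)=1-Q(p)-(1-p_0)m+p_0\frac{1-p}p\,b(p).$$

LEMMA 4. **Linear Certificate.** *Let $\mathbf x\in(0,1]^V$, and let $\bar{\mathbf g}$ be the expectation of the vector $\mathbf g$ in step 6. For every $O\subseteq V$,*

$$F(\mathbf x)+\bar{\mathbf g}\cdot(\mathbf 1_O-\mathbf x)\ \ge\ f(O)\inf_{0<p\le1}\Psi(p).$$

PROOF. For $s\ge0$, let $X_s$ be the random set of step 5, and define

$$A_s=\{i:s<T(x_i)\},\qquad O_s=O\cap A_s,$$

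$$P(s)=\mathbb Ef(X_s),\qquad\Delta_i(s)=\mathbb E\big[f(X_s\cup\{i\})-f(X_s)\big].$$

For $i\in A_s$ we have $\partial_sy(s,x_i)=-x_i(1-y(s,x_i))$. Hence $P'(s)=-\sum_{i\in A_s}x_i\Delta_i(s)$, except at finitely many points. Since $P$ is continuous and bounded,

$$F(\mathbf x)=P(0)=\int_0^\infty e^{-s}\Big[P(s)+\sum_{i\in A_s}x_i\Delta_i(s)\Big]ds .$$

Submodularity gives $P(s)+\sum_{i\in O_s}\Delta_i(s)\ge\mathbb Ef(X_s\cup O_s)$. So the left side of the lemma is at least

$$\int_0^\infty e^{-s}\,\mathbb Ef(X_s\cup O_s)\,ds+\sum_{i\in O}r_i\frac{1-x_i}{x_i}b(x_i)-\sum_{i\notin O}r_ib(x_i).\tag{3}$$

We next cap the sampling probabilities. For $s\le1$, the function $y(s,p)$ is nondecreasing in $p$, and

$$\int_0^1e^{-s}y(s,p)\,ds=\frac{e^p-1}e .$$

Let $p_1=1+\ln v_0\in(0,1)$. Set $\omega(s)=y(s,p_1)$ for $s\le1$, and $\omega(s)=0$ for $s>1$. Then

$$\int_0^\infty e^{-s}\omega(s)\,ds=m,\qquad\int_0^\infty e^{-s}\min\{y(s,p),\omega(s)\}\,ds=b(p).\tag{4}$$

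Thin $X_s$ to a subset $X'_s$ with marginals $\min\{y(s,x_i),\omega(s)\}$. The function $X\mapsto f(X\cup O_s)-r(X\cup O_s)$ is nonnegative and submodular. Monotonicity of $f$ and the sampling fact give

$$\begin{aligned}\mathbb Ef(X_s\cup O_s)&\ge\mathbb Ef(X_s'\cup O_s)\\&\ge(1-\omega(s))f(O_s)+\omega(s)\,r(O_s)+\sum_{i\notin O}r_i\min\{y(s,x_i),\omega(s)\}.\end{aligned}\tag{5}$$

Order $O$ by decreasing $x_i$, and let $w_i$ be the marginal value of $i$ in this order. Since $T$ is increasing, each $O_s$ is a prefix, so $f(O_s)=\sum_{i\in O_s}w_i$. Also $0\le w_i\le\sigma_i=Rr_i$.

Substitute (5) into (3), and use (4) together with $T\ge1$. The sums over $i\notin O$ cancel. What remains is

$$\sum_{i\in O}\Big[w_i\big(1-Q(x_i)-m\big)+r_i\Big(m+\frac{1-x_i}{x_i}b(x_i)\Big)\Big]\ge\sum_{i\in O}w_i\Psi(x_i).$$

The lemma follows because $\sum_{i\in O}w_i=f(O)$. □

LEMMA 5. **Balance.** *For $R\ge2$ and $p\in(0,1]$, we have $\Psi(p)\ge\rho(R)-\delta(R)$.*

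PROOF. We first show that $Q$ is concave. The coefficient of $p^j$ in $T'$ is $\frac{j+1}{j+2}$. So its coefficient in $(T')^2$ is a sum of $j+1$ terms, each at most $\frac{j+1}{j+2}$. Its coefficient in $T''$ is $(j+1)\frac{j+2}{j+3}$. Hence $Q''=Q\,((T')^2-T'')\le0$.

*Case $b(p)=(e^p-1)/e$.* Here $b(p)\ge p/e$. The tangent at 0 gives $Q(p)\le1/e-p/(2e)$. Since $p_0\le1/2$,

$$\Psi(p)\ge1-\frac1e+\frac p{2e}-(1-p_0)m+\frac{p_0(1-p)}e\ge1-(1-p_0)\Big(m+\frac1e\Big)=\rho(R).$$

*Case $b(p)=m$.* Here $\Psi(p)=1-Q(p)-m+mp_0/p$. The identity $pT'(p)=1/(1-p)-T(p)$ gives $p_0Q'(p_0)=-\mu$. The tangent at $p_0$ and the AM–GM inequality then yield

$$\Psi(p)\ge\rho(R)-\mu-m+\mu\frac p{p_0}+m\frac{p_0}p\ge\rho(R)-\big(\sqrt\mu-\sqrt m\big)^2 .\qquad\square$$

PROOF of Theorem 2. **Optimality.** We use the standard mirror-ascent argument, with the weighted divergence

$$D(\mathbf a,\mathbf x)=\sum_i\sigma_i\Big(a_i\ln\frac{a_i}{x_i}-a_i+x_i\Big).$$

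Let $O$ be optimal. Every $\mathbf x\in\mathcal P$ is a convex combination of feasible sets, so $\sigma\cdot\mathbf x\le R\,\mathrm{OPT}$. In particular, the initial vector has $D(\mathbf 1_O,\mathbf x)\le R\,\mathrm{OPT}\,(1+\ln n)$.

Step 7 minimizes $D(\cdot,\tilde{\mathbf x})$ over $\mathcal P$. Such a Bregman projection does not increase the divergence from $\mathbf 1_O$. Since $b(p)\le p$, we have $0\le g_i\le2\sigma_i$. Using $e^a\le1+a+a^2$ on $[0,1]$, consecutive iterates $\mathbf x$ and $\mathbf x^+$ satisfy

$$D(\mathbf 1_O,\mathbf x^+)\le D(\mathbf 1_O,\tilde{\mathbf x})\le D(\mathbf 1_O,\mathbf x)-\eta\,\mathbf g\cdot(\mathbf 1_O-\mathbf x)+4\eta^2R\,\mathrm{OPT}.$$

Summing over the $N$ rounds, the average of $\mathbf g\cdot(\mathbf 1_O-\mathbf x)$ is at most

$$R\,\mathrm{OPT}\Big(\frac{1+\ln n}{\eta N}+4\eta\Big)\le\varepsilon\,\mathrm{OPT}.$$

Take expectations and apply Lemmas 4 and 5 in each round. The expected average of $F(\mathbf x)$ is at least $(\rho(R)-\delta(R)-\varepsilon)\,\mathrm{OPT}$. Rounding preserves this bound.

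**Complexity.** Step 1 makes $n$ calls, and each round makes at most $n+1$.

**Size of $\delta$.** Write $T_0=T(p_0)$. The function $Te^{-T}$ has its maximum $1/e$ at $T=1$, and its second derivative is at least $-1/e$ for $T\ge1$. Hence

$$\mu-m=\frac1e-T_0e^{-T_0}\le\frac{(T_0-1)^2}{2e}.$$

The power series of $T$ gives $1-(1-p_0)T_0\ge p_0/2$, so $m\ge p_0/(2e)$. It also shows that $(T(p)-1)/p$ is increasing, so $T_0-1\le(4\ln2-2)p_0<0.773\,p_0$. Therefore

$$\delta(R)\le\frac{(\mu-m)^2}{4m}\le\frac{0.773^4}{8e}\,p_0^3<\frac1{60R^3}.\qquad\square$$

### 4.4 Discussion - Comparisons

**Table 2: Guarantees for 2-anchored measures**

| Method | Applies to | Ratio |
|---|---|---|
| Greedy, as in DRAGON [14] | all | $1-1/e$ |
| Pipage rounding [1] | coverage of frequency 2, including (1) | $3/4$ |
| Semidefinite programming [8] | coverage of frequency 2, including (1) | $0.92$ |
| ANCHOR | all | $0.7492$ |
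| Any method with polynomially many calls | all | below $0.7499$ |

Diminishing returns and the tie to relevance together raise the guarantee of [14] from $0.632$ to $0.749$. A proof of $3/4$ or more for (1) must use some further property of that formula.

The proofs have two further consequences. First, Lemma 4 does not involve the constraint. Theorem 2 therefore holds under any matroid constraint, such as quotas per topic, with the same number of calls to $f$. One discards the loops of the matroid and projects onto its polytope in step 7.

Second, deleting the class $V_2$ and taking $\lambda=0$ in Section 3 gives hardness $1-(1-p)^{1/p}$ for budgets $k=pn$, for every rational $p\le1/2$. This matches the algorithm in [6], where a matching bound is given when $1/p$ is an integer.

## 5. NUMERICAL EVALUATIONS

Table 3 evaluates the closed-form bounds of the two theorems, rounded outward.

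**Table 3: Bounds on $\alpha^*(R)$**

| $R$ | Lower bound $\rho-\delta$ | Upper bound $\beta$ | $\rho(R)$ |
|---|---|---|---|
| 2 | 0.74920 | 0.74987 (at $p=0.48$) | $3/4$ |
| 3 | 0.70352 | 0.70365 (at $p=0.325$) | $19/27\approx0.70370$ |

For $R=2$, the lower bound uses $\mu=(1-\ln2)/2$ and $m=1/2-1/e$. The upper bound has $\lambda=1/13$ and equals $1-(12\cdot0.52^{13/12}+e^{-0.52})/26$. For large $R$, the theorems give

$$\alpha^*(R)=1-\frac1e+\frac1{2eR}+\frac5{24eR^2}+O(R^{-3}).$$

## 6. RELATED WORK

**Diversified Ranking.** The measure (1), its diminishing returns property and DRAGON are due to Tong et al. [14]. Maximizing (1) is a case of weighted Max $k$-Vertex Cover, for which Manurangsi [8] obtains the ratio $0.92$.

**Beyond $1-1/e$.** This ratio is optimal for general measures given by an oracle [9]. Ageev and Sviridenko [1] obtain $\rho(R)$ for coverage of integer frequency $R$, which is a subclass of the $R$-anchored measures. The same expression arises for budgets $k=n/R$ [5, 6]. Bounded curvature also helps [4, 13], but it is a stronger assumption. Curvature at most $1-1/R$ implies $R$-anchoring, whereas (1) can have curvature 1.

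One could also treat $f$ as $\mathbf r$ plus a non-monotone submodular function $h$. A general guarantee of the form $a\,h(O)+\mathbf r(O)$ requires $a\le0.478$ [12], and so yields at most $0.739$ for $R=2$. We know of no earlier guarantee that exceeds $1-1/e$ on all $R$-anchored measures for every fixed $R$.

**Techniques.** The hiding and smoothing in Section 3 follow Vondrák [15]. Hard instances that combine a dense class with a sparse one appear in the work of Oveis Gharan and Vondrák [10] on non-monotone functions. The curves $y(s,p)$ are measured continuous greedy trajectories [5], run backward from a common end time. Exponentially weighted gradients come from non-oblivious search [7, 16], and turning a linear certificate into an algorithm follows [11, 16]. The new ingredients are the coupled instance (2) and the node-by-node certificate of Lemmas 4 and 5.

## 7. CONCLUSION

For monotone submodular measures within a factor $R\ge2$ of relevance, the optimal value-oracle ratio satisfies

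$$\rho(R)-\frac1{60R^3}<\alpha^*(R)<\rho(R).$$

For the factor 2 of the original goodness measure, it lies between $0.7492$ and $0.7499$. The exact value of $\alpha^*(R)$, and the range $1<R<2$, remain open.
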